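\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{When Can MASTER Raise An Alarm?\\ A Short Proof Of The Horizon Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider MASTER, a prior-free black-box algorithm for Non-Stationary Reinforcement Learning (NS-RL). Gerogiannis, Huang and Veeravalli showed that its two detection tests cannot both be operative unless the horizon is at least 1.24 billion. We prove their theorem, with the same constants, from one chain of inequalities and a check at the two ends of an interval. The proof needs no auxiliary lemma and no numerical root-finding. We also examine the stronger statement that neither test can fire below this horizon. It is false under the stated assumption, but true whenever the input algorithm is valid for Bernoulli rewards. Finally, a counting argument gives a short proof of the same authors' theorem on random restarts.
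\end{abstract}

\section{INTRODUCTION}
A Reinforcement Learning (RL) agent improves its decisions using the rewards it has collected. When the environment changes, old rewards become misleading, and a common remedy in Non-Stationary RL (NS-RL) is to restart the learner. Restarts may follow a schedule tuned to the amount of change \citep{jaksch,besbes}. They may instead be triggered by statistical tests, which allows the method to be \emph{prior-free} \citep{auer,besson}. The MASTER algorithm of \citet{wei} is of the second kind. It treats a stationary learner as a black box and monitors it with two tests.

In their study of MASTER, \citet{ghv} showed that the thresholds of these tests are too large to be useful at ordinary horizons. Their main result, Theorem 1, gives a necessary condition on the confidence parameter and deduces a horizon of at least 1.24 billion. Its proof starts from an auxiliary lemma that, for each test, minimizes the threshold over window and block lengths. It then merges the two resulting conditions and solves a transcendental inequality numerically. This is the only proof we know of, and it is reused for Markov decision processes in \citet{darling}. The latter work also reports an error in MASTER's regret analysis, on which nothing below depends.

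The original proof is already elementary, and we keep its central observation: a statistic that is at most $1$ cannot reach a threshold above $1$. Our aim is to remove the remaining steps or make them checkable by hand. The contributions are as follows.
\begin{itemize}
\item We prove the main theorem of \citet{ghv} in a few lines. The auxiliary lemma, the optimization over block lengths and the monotonicity hypothesis are not used, and concavity replaces the numerical solution.
\item We show that its conclusion can fail if only Test 2 is required to fire, and give a natural condition under which it holds for Test 2 as well.
\item We give a short proof of their Theorem 2, on random restarts.
\end{itemize}
The first item is proved in Appendix~\ref{app:main} and does not rely on the other two.

\section{PRELIMINARIES}
\noindent\textbf{Notation}: For time steps $s\le e$, we write $[s,e]=\{s,\dots,e\}$ and $[e]=[1,e]$. The natural logarithm is $\log$, and $\mathbf 1[\cdot]$ is an indicator. Throughout, $T\ge2$ is the horizon, $\delta\in(0,1)$ is the confidence parameter, and
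\[
\lambda=(\log_2T+1)\log(T/\delta)>0 .
\]

\subsection{Problem Formulation And Definitions}
We use the model of \citet{wei}.
\begin{definition}
An environment has a policy set $\Pi$ and reward functions $f_1,\dots,f_T:\Pi\to[0,1]$. At step $t$, the agent chooses $\pi_t\in\Pi$ and observes a reward $R_t\in[0,1]$ with mean $f_t(\pi_t)$. With $f_t^*=\max_\pi f_t(\pi)$, the dynamic regret is $\mathrm{Reg}_{\mathrm D}(T)=\mathbb E\sum_{t=1}^T(f_t^*-f_t(\pi_t))$.
\end{definition}
\begin{definition}
A non-stationarity measure is a function $\Delta$ with $\Delta(t)\ge\max_\pi|f_t(\pi)-f_{t+1}(\pi)|$. We set $\Delta_{[1,t]}=\sum_{\tau<t}\Delta(\tau)$.
\end{definition}

\subsection{The MASTER Algorithm}
MASTER takes an input algorithm ALG with the following property.
\begin{assumption}[\citealp{wei}]\label{as:alg}
Before step $t$, ALG outputs $\tilde f_t\in[0,1]$. There are a non-stationarity measure $\Delta$ and a non-increasing function $\rho$, with $\rho(t)\ge1/\sqrt t$ and $t\rho(t)$ non-decreasing, such that for each $t\in[T]$ with $\Delta_{[1,t]}\le\rho(t)$, with probability at least $1-\delta/T$,
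\begin{equation}\label{eq:alg}
\tilde f_t\ge\min_{\tau\in[t]}f_\tau^*-\Delta_{[1,t]}
\qquad\text{and}\qquad
\frac1t\sum_{\tau=1}^t(\tilde f_\tau-R_\tau)\le\rho(t)+\Delta_{[1,t]}.
\end{equation}
\end{assumption}

MASTER runs in consecutive blocks of length $2^n$, $n=0,1,\dots$, and stops at time $T$. For each $m\le n$, the block is cut into intervals of length $2^m$, and each interval receives a new instance of ALG with probability $\rho(2^n)/\rho(2^m)$. At step $t$, the shortest instance covering $t$ is \emph{active}. It alone acts and is updated, and its output is denoted by $\tilde g_t$.

Let $t_n$ be the first step of the current block. MASTER restarts after step $t$ if one of the following tests \emph{fires}, that is, if its threshold is crossed.

\medskip
\noindent\textbf{Test 1.} An instance of length $\ell$ ends at $t$, and
\[
\frac1\ell\sum_{\tau=t-\ell+1}^{t}R_\tau-\min_{\tau\in[t_n,t]}\tilde g_\tau\ \ge\ 54\lambda\rho(\ell).
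\]
\textbf{Test 2.} With $\ell=t-t_n+1$,
\[
\frac1\ell\sum_{\tau=t_n}^{t}(\tilde g_\tau-R_\tau)\ \ge\ 18\lambda\rho(\ell).
\]

\section{THEORETICAL ANALYSIS}

\subsection{MASTER's Non-Stationarity Detection}
\citet{ghv} derive a necessary condition for \emph{both} tests to be able to fire, by obtaining one condition per test and keeping the more restrictive one. Test 1 already gives the whole conclusion, so we state their theorem in that form.

\begin{theorem}[\citealp{ghv}, Theorem 1]\label{th:main}
Let Assumption~\ref{as:alg} hold. If Test 1 can fire, and in particular if both tests can, then
\begin{equation}\label{eq:main}
\delta\ge T\exp\left(-\frac{\sqrt T}{54(\log_2T+1)}\right)
\qquad\text{and}\qquad
T>1.24\times10^9 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. From Assumption~\ref{as:alg}, it uses only $\tilde f_t\ge0$ and $\rho(t)\ge1/\sqrt t$. Applying the latter bound directly to the tested window makes the block structure irrelevant, so the proof is valid for any schedule of instances.

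\begin{remark}
The convention $T\ge2$ is also implicit in the original theorem. For $T=1$, the first inequality in \eqref{eq:main} reads $\delta\ge e^{-1/54}$, which is compatible with $\delta<1$.
\end{remark}

The same argument applies to Test 2, with its smaller constant.
\begin{corollary}\label{co:two}
Let Assumption~\ref{as:alg} hold. If Test 2 can fire, then
\[
\delta\ge T\exp\left(-\frac{\sqrt T}{18(\log_2T+1)}\right)
\qquad\text{and}\qquad T>7.9\times10^7 .
\]
\end{corollary}

\subsection{The Case Of Test 2 Alone}
Some of the discussion in \citet{ghv} suggests the stronger claim that \emph{neither} test can fire below 1.24 billion steps. This does not follow from Assumption~\ref{as:alg}.

\begin{proposition}\label{pr:counter}
Let $T=2^{30}<1.24\times10^9$, $\delta=T^{-1/2}$ and $\rho(t)=1/\sqrt t$. There is an ALG that satisfies Assumption~\ref{as:alg} in every noiseless single-policy environment, and one such environment in which Test 2 fires with probability at least $0.96$.
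\end{proposition}

The example exploits the absence of noise. An algorithm that must handle random rewards needs a larger $\rho$, and this makes up for the factor $3$ between the two thresholds.

\begin{proposition}\label{pr:noise}
Suppose that Assumption~\ref{as:alg} holds, with a common $\rho$ and with $\Delta\equiv0$, in each environment where all policies give i.i.d.\ $\mathrm{Bernoulli}(p)$ rewards, $p\in(0,1)$. If MASTER is run with this ALG and $\rho$, and either test can fire in any environment, then \eqref{eq:main} holds.
\end{proposition}

The proofs are in Appendices~\ref{app:counter} and~\ref{app:noise}. The second uses a standard change of measure to show that a valid confidence bound cannot be too narrow; see \citet{shekhar} for general results of this type.

\subsection{Random Restarting Algorithms}
The second theorem of \citet{ghv} concerns piecewise stationary multi-armed bandits. The arm distributions are chosen independently of the learner and change at $N$ steps of $[2,T]$, giving $L=N+1$ stationary segments. The change-points are \emph{geometric} with parameter $\eta$ if each step of $[2,T]$ is independently a change-point with probability $\eta$.

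Their Random Restarts (RR) algorithm resets a base bandit algorithm before each step of $[2,T]$, independently with probability $\eta_{\mathrm R}$. Let $B\ge1$ bound the expected $T$-step regret of the base algorithm in every stationary bandit that can occur. As in their work, \emph{order optimal} means that the regret is within a polylogarithmic factor of the averaged minimax rate $\mathbb E\sqrt{LT}$.

\begin{theorem}[cf.\ \citealp{ghv}, Theorem 2]\label{th:rr}
For any deterministic or random change-points, RR satisfies
\begin{equation}\label{eq:rr}
\mathrm{Reg}_{\mathrm D}(T)\le(1+\eta_{\mathrm R}T)B+\frac{\mathbb E N}{\eta_{\mathrm R}} .
\end{equation}
For geometric change-points and $\eta_{\mathrm R}=\sqrt{\eta/B}$,
\begin{equation}\label{eq:geo}
\mathrm{Reg}_{\mathrm D}(T)\le B+2T\sqrt{\eta B}\le B+2\sqrt B\;\mathbb E\sqrt{LT}.
\end{equation}
In particular, if $B=\mathrm{poly}(\log T)$ and $\eta=\Theta(T^{-\xi})$ with $\xi\in(0,1)$, then RR is order optimal, with regret at most $T^{1-\xi/2}\,\mathrm{poly}(\log T)$.
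\end{theorem}

The proof, in Appendix~\ref{app:rr}, charges each change for the wait until the next restart. This accounting is familiar for deterministic restart schedules \citep{jaksch}. Here it replaces the use of Wald's identity and of second moments of the restart intervals.

\section{SUMMARY AND OUTLOOK}
The horizon bound of \citet{ghv} follows from three facts: the statistic is at most $1$, its window has length $\ell\le T$, and $\rho(\ell)\ge1/\sqrt\ell$. Concavity then reduces the figure of 1.24 billion to hand arithmetic. The bound always applies to Test 1, and it applies to Test 2 when the input algorithm is valid for Bernoulli rewards. We have not optimized the lower bound on $\rho$ in the latter case, and a sharp version would push the horizon higher.

\appendix
\section{THEORETICAL PROOFS}

\subsection{Proof Of Theorem~\ref{th:main}}\label{app:main}
Suppose Test 1 fires for an instance of length $\ell$. The instance has ended, so $\ell\le T$. The statistic is at most $1$, since $R_\tau\le1$ and $\tilde g_\tau\ge0$. Hence
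\begin{equation}\label{eq:chain}
1\ \ge\ 54\lambda\rho(\ell)\ \ge\ \frac{54\lambda}{\sqrt\ell}\ \ge\ \frac{54(\log_2T+1)\log(T/\delta)}{\sqrt T}.
\end{equation}
Solving for $\delta$ gives the first claim.

Put $x=\log_2T$. Since $\delta<1$ and $54\log2>37.4$, inequality \eqref{eq:chain} gives $\sqrt T>37.4\,x(x+1)$. It remains to show that the opposite inequality,
\[
37.4\,x(x+1)>2^{x/2}=\sqrt T,
\]
holds for all real $T$ between $2$ and $1.24\times10^9$. The logarithm of the left side is concave in $x$ and that of the right side is linear, so the two endpoints suffice. At $T=2$, we have $74.8>\sqrt2$. At $T=1.24\times10^9$, we have $2^{30}\cdot2^{1/5}<(1.074\times10^9)\cdot1.15<T$. Thus $x>30.2$, and
\[
37.4\,x(x+1)>37.4\cdot942>35230>\sqrt{1.24\times10^9}.
\]
This proves the second claim. \qed

\subsection{Proof Of Corollary~\ref{co:two}}
The statistic of Test 2 is also at most $1$, and its window has length at most $T$. Thus \eqref{eq:chain} holds with $18$ in place of $54$, which gives the first claim. For the second, repeat the endpoint check with $18\log2>12.474$. The case $T=2$ is clear. At $T=7.9\times10^7>1.24\times10^9/16$, we have $x>26.2$, and $12.474\cdot26.2\cdot27.2>8889>\sqrt T$. \qed

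\subsection{Proof Of Proposition~\ref{pr:counter}}\label{app:counter}
In a noiseless single-policy environment, $R_t=f_t^*$. Take $\Delta(t)=|R_t-R_{t+1}|$. Let ALG output $\tilde f_1=1$ and, afterwards, the largest reward it has seen. Then $\tilde f_t\ge f_1^*$, and $\tilde f_\tau-R_\tau\le\Delta_{[1,t]}$ for $2\le\tau\le t$. The average in \eqref{eq:alg} is therefore at most $1/t+\Delta_{[1,t]}$, so Assumption~\ref{as:alg} holds.

Let $R_t=1$ if $16$ divides $t$, and $R_t=0$ otherwise. By Theorem~\ref{th:main}, Test 1 never fires. So, until Test 2 first fires, MASTER agrees with the run in which both tests are ignored. It suffices to show that, in this run, the threshold of Test 2 is crossed at $t=2^{30}-1$ with probability at least $0.96$. This step ends the block $[2^{29},2^{30}-1]$, and the threshold there is
\[
\frac{18\cdot31\cdot45\log2}{2^{14.5}}<\frac{17577}{23170}<0.76 .
\]

Cut the block into cells $[16j,16j+15]$. Call a cell \emph{bad} if it contains an instance of length at most $8$. A cell has $30$ intervals that could receive such an instance, each with probability at most $\rho(2^{29})/\rho(8)=2^{-13}$. Hence it is bad with probability less than $0.004$. By Markov's inequality, with probability at least $0.96$, at most a tenth of the cells are bad.

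Every cell contributes at least $-1$ to $\sum_\tau(\tilde g_\tau-R_\tau)$. In a cell that is not bad, one instance is active throughout. It sees reward $1$ at the first step and outputs $1$ at the other $15$ steps, so this cell contributes at least $14$. On the event above, the statistic is thus at least $(0.9\cdot14-0.1)/16>0.78$, which exceeds the threshold. \qed

\subsection{Proof Of Proposition~\ref{pr:noise}}\label{app:noise}
By Theorem~\ref{th:main}, we may assume that Test 2 can fire. Corollary~\ref{co:two} then gives $T>7.9\times10^7$. We show that
\begin{equation}\label{eq:three}
\rho(T)\ge3/\sqrt T .
\end{equation}
This suffices, because a crossing then gives $1\ge18\lambda\rho(\ell)\ge18\lambda\rho(T)\ge54\lambda/\sqrt T$, and Appendix~\ref{app:main} derives \eqref{eq:main} from this inequality.

Run ALG alone, and let $P$ be the law of the run for $p=1/2$. Fix $t\in[100,T]$, set $\varepsilon_t=1.6/\sqrt t$, and let $Q$ be the law for $p=1/2+\varepsilon_t$. By \eqref{eq:alg}, the event $A=\{\tilde f_t<1/2+\varepsilon_t\}$ has $Q(A)\le1/T$. It depends only on the first $t$ rewards and the internal randomness of ALG. Using $(1-u)^{-1}\le e^{u/(1-u)}$, the likelihood ratio $Z=dP/dQ$ of these rewards satisfies
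\[
\mathbb E_QZ^2=(1-4\varepsilon_t^2)^{-t}\le\exp\left(\frac{10.24}{1-0.1024}\right)<e^{11.5}<10^5 .
\]
By the Cauchy--Schwarz inequality, $P(A)=\mathbb E_Q[Z\,\mathbf 1[A]]\le\sqrt{10^5/T}<0.04$. Also, $P(\tilde f_t<1/2)\le1/T$ by \eqref{eq:alg}. Since $\tilde f_t-\frac12\ge\varepsilon_t\mathbf 1[A^c]-\frac12\mathbf 1[\tilde f_t<\frac12]$, we obtain
\[
\mathbb E_P[\tilde f_t-R_t]\ge0.96\,\varepsilon_t-\frac1{2T}.
\]
For $t<100$, the same bound holds with $\varepsilon_t=0$.

On the other hand, $\sum_{t\le T}(\tilde f_t-R_t)$ never exceeds $T$, and by \eqref{eq:alg} it exceeds $T\rho(T)$ with probability at most $1/T$. Using $\sum_{t=100}^Tt^{-1/2}\ge2(\sqrt T-10)$, we get
\[
T\rho(T)+1\ \ge\ \mathbb E_P\sum_{t=1}^T(\tilde f_t-R_t)\ \ge\ 3.072(\sqrt T-10)-\frac12\ \ge\ 3\sqrt T+1,
\]
where the last step uses $\sqrt T>8000$. This is \eqref{eq:three}. \qed

\subsection{Proof Of Theorem~\ref{th:rr}}\label{app:rr}
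Condition on the change-points and the arm distributions. Call step $t$ \emph{stale} if there is a change-point $s\le t$ with no restart in $[s,t]$. Each stale step costs at most $1$, and by a union bound their expected number is at most $N\sum_{j\ge1}(1-\eta_{\mathrm R})^j\le N/\eta_{\mathrm R}$.

Now condition also on the restart times. In each run of the base algorithm, the steps that are not stale form an initial segment on which the bandit is stationary. Their expected cost is therefore at most $B$. The expected number of runs is at most $1+\eta_{\mathrm R}T$. Adding the two costs and averaging proves \eqref{eq:rr}.

For geometric change-points, $N\sim\mathrm{Bin}(T-1,\eta)$. Thus $\mathbb EN\le\eta T$, which gives the first inequality in \eqref{eq:geo}. For the second, the identity $\binom{T-1}{k}/(k+1)=\binom{T}{k+1}/T$ yields the classical formula \citep{chao}
\[
\mathbb E\frac1L=\frac{1-(1-\eta)^T}{\eta T}\le\frac1{\eta T}.
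\]
Jensen's inequality for $u\mapsto u^{-1/2}$ now gives $\mathbb E\sqrt L\ge\sqrt{\eta T}$, that is, $T\sqrt\eta\le\mathbb E\sqrt{LT}$. \qed

\end{document}
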